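# Critical Binder Sizes for Precoder-Independent Uniqueness of Spectrum Balancing in Vectoring xDSL Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask for which crosstalk channels the variational inequality of autonomous spectrum balancing has a unique solution for all precoders and power limits. Consider lines with equal transmission parameters and no inter-carrier interference, each disturbing every other, and let the crosstalk be sufficiently weak at fixed background noise. On two or more carriers, this uniqueness holds if and only if there are at most *five* lines. Under spectral masks alone, it holds if and only if there are at most *nine*. We obtain the corresponding classification for every directed crosstalk graph.**

**For arbitrary channels, including inter-carrier and self-interference, we show that the Jacobian of the game is positive semidefinite on a convex region. Monotonicity on a polyhedron is therefore decided exactly at its vertices and extreme rays. In a uniform binder of $U$ lines with equal noise, at least two carriers and crosstalk gain $0<h<1$, uniqueness for all precoders and limits is equivalent to $h^3+h^2+3h\ge (U-5)/(U-1)$. From six lines on, this is a *lower* bound on the crosstalk.**

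## I. Introduction

Linear precoding (Vectoring) in digital subscriber line (DSL) networks spreads each user's signal over several lines, which couples the users' power constraints. Wolkerstorfer and Mecklenbräuker [1] formulated spectrum balancing under these constraints as a variational inequality (VI), and gave a projected gradient algorithm that needs only noise measurements. They sought a uniqueness criterion involving neither the precoders nor the power limits. We ask which networks admit such a guarantee at all.

For decoupled constraints, weak crosstalk suffices. The waterfilling game of [2] has a unique equilibrium under conditions on the channel gains alone, for any number of users [3], [4]. In a uniform binder with individual sum-power constraints, every gain $h<1$ gives uniqueness [5].

Under coupled constraints the usual tool is monotonicity of the gradient map [6]–[8]. The criteria in [7] and [9, Prop. 1] are sufficient conditions which bound the Jacobian by means of the masks and noise levels. Differently, [1, Prop. 4] asserts uniqueness whenever the interference coefficients at each receiver sum to less than one. Its proof locates the eigenvalues of a nonsymmetric Jacobian, whereas monotonicity depends on the symmetric part. We will see that the assertion is false and that no smaller constant repairs it. What decides the matter under weak crosstalk is which lines disturb each other, and how many.

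Section II states the model. Section III relates precoder-independent uniqueness to pseudomonotonicity, using standard arguments [10], [11]. The main results are in Section IV:

- a) a necessary and sufficient finite test for monotonicity, valid for every channel (Theorem 1);
- b) a classification of all crosstalk graphs under weak co-channel crosstalk among lines with equal parameters, which yields the numbers five and nine (Theorem 2);
- c) the exact crosstalk threshold of a uniform multi-carrier binder (Theorem 3).

Section V evaluates these results for a binder of 24 lines.

## II. System Model

There are $U\ge2$ lines and $C$ carriers, and hence $n=UC$ signals $i=(u,c)$ with powers $p_i\ge 0$. The gradient in [1, Eq. (7)] is a negative constant divided by an affine function of $p$. Dividing both by the coefficient of $p_i$ gives

$$F_i(p)=-\frac{r_i}{x_i(p)},\qquad x(p)=\sigma+Hp, \tag{1}$$

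with $r_i>0$, $\sigma_i>0$, $H_{ij}\ge0$ and $H_{ii}=1$. This form covers self-interference and inter-carrier interference (ICI). Without ICI, $H$ consists of one $U\times U$ block $H_c$ per carrier. The Jacobian of $F$ is $J(p)=\operatorname{diag}(r_i/x_i^2)\,H$.

The feasible set is

$$\mathcal Q=\Big\{p\ge0:\ B_cp_c\le\hat p_c\ \ \forall c,\quad \sum_c B_cp_c\le\hat P\Big\}. \tag{2}$$

The precoder power gains $B_c\in\mathbb R_+^{U\times U}$ have no zero column. The masks $\hat p_c$ and the aggregate transmit power (ATP) limits $\hat P$ are positive vectors. As in [1], the effective channel $H$ and the gains $B_c$ are separate data. A *solution* is a point $p\in\mathcal Q$ with

$$F(p)^T(p'-p)\ge0,\qquad\forall p'\in\mathcal Q. \tag{3}$$

Solutions exist because $\mathcal Q$ is compact and convex and $F$ is continuous. They are the symmetric solutions of the virtual network in [1]. Without self-interference, the criterion [1, Eq. (18)] reads

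$$\sum_{j\ne i}H_{ij}<1,\qquad\forall i. \tag{4}$$

*Definition 1:* The network $(H,\sigma,r)$ is *universally unique* if (3) has exactly one solution for every choice of $B_c$, $\hat p_c$ and $\hat P$. It is *universally unique under masks* if this holds whenever the ATP constraints are omitted.

## III. Autonomous Algorithm and Universal Uniqueness

The algorithm of [1] starts in $\mathcal Q$ and iterates

$$p^{l+1}=\Pi_{\mathcal Q}\big(p^l-\tau_lF(p^l)\big), \tag{5}$$

where $\Pi_{\mathcal Q}$ is the Euclidean projection, $\tau_l>0$, $\tau_l\to0$ and $\sum_l\tau_l=\infty$. The map $F$ is *strictly pseudomonotone* on a set if all distinct $p,p'$ in it satisfy

$$F(p)^T(p'-p)\ge0\ \Longrightarrow\ F(p')^T(p'-p)>0. \tag{6}$$

Strict monotonicity implies (6). The following fact is standard.

*Proposition 1:* If (6) holds on $\mathcal Q$, then the solution $p^*$ is unique and (5) converges to it.

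*Proof:* By (3) and (6), $F(p)^T(p-p^*)>0$ for all $p\in\mathcal Q\setminus\{p^*\}$, which excludes a second solution. Fix $\theta>0$. On the compact part of $\mathcal Q$ where $\|p-p^*\|\ge\theta$, this expression is at least some $\mu>0$. With $L=\max_{\mathcal Q}\|F\|$,

$$\|p^{l+1}-p^*\|^2\le\|p^l-p^*\|^2-2\tau_lF(p^l)^T(p^l-p^*)+\tau_l^2L^2 .$$

For large $l$, a step from distance at least $\theta$ reduces the squared distance by at least $\mu\tau_l$. Any other step ends within distance $2\theta$. Hence $\limsup_l\|p^l-p^*\|\le2\theta$. ■

The converse below adapts the argument by which the weak axiom of revealed preference is necessary for uniqueness under all production technologies [10, Sec. 17.F].

*Proposition 2:* A network is universally unique if and only if (6) holds on $\mathbb R_+^n$.

*Proof:* Sufficiency is Proposition 1. Suppose that $p\ne p'$ violate (6). The positive vectors $g=-F(p)$ and $g'=-F(p')$ then satisfy

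$$g^Tp'\le g^Tp,\qquad g'^Tp\le g'^Tp'. \tag{7}$$

In particular $p,p'\ne0$. Let the first two rows of $B_c$ be the carrier-$c$ parts $g_c^T$ and $g_c'^T$, and take the other rows from the identity. Set $\hat P_1=g^Tp$ and $\hat P_2=g'^Tp'$, and choose all other limits large.

By (7), both allocations are feasible. Moreover, $p$ maximizes $g^T(\cdot)$ and $p'$ maximizes $g'^T(\cdot)$ over $\mathcal Q$. Both are therefore solutions. ■

*Observation 1:* Without ICI and ATP constraints, (3) and (5) split over the carriers. Universal uniqueness under masks thus means that each carrier, viewed as a network, is universally unique. In both cases of Definition 1, the algorithm consequently converges from every feasible start (assuming no ICI in the second case).

We will use the usual differential criteria for (6), cf. [11].

*Lemma 1:* Consider all $p\ge0$ and $d\ne0$ with $F(p)^Td=0$. If $d^TJ(p)d>0$ for all such pairs, then (6) holds on $\mathbb R^n_+$. If $d^TJ(p)d<0$ for one such pair, then (6) fails.

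*Proof:* Let $\varphi(t)=F(p+td)^Td$. In the first case, take $d=p'-p$. Then $\varphi'>0$ at every zero of $\varphi$ in $[0,1]$, so $\varphi(0)\ge0$ implies $\varphi(1)>0$.

In the second case we may assume $p>0$, after perturbing $p$ and projecting $d$ onto $F(p)^\perp$. Then $\varphi(-t)>0>\varphi(t)$ for small $t>0$, and the points $p\mp td$ violate (6). ■

## IV. Uniqueness Analysis

We proceed in four steps: a) the reduction of monotonicity to finitely many matrices, b) the analysis of the quadratic forms which arise as the crosstalk vanishes, c) the classification of crosstalk graphs, and d) the exact treatment of uniform binders.

### A. An Exact Test for Monotonicity

For $x\ge0$, define

$$E(x)=\operatorname{diag}(x_i^2/r_i),\qquad M(x)=HE(x)+E(x)H^T. \tag{8}$$

At $x=x(p)$ we have $M=E(J+J^T)E$, so $M$ and $J+J^T$ are congruent. Although $M$ is quadratic in $x$, it is positive semidefinite on a convex set. The proof combines two known ingredients: the closure of Lyapunov inequalities under sums and inversion, cf. [12], and the arithmetic–harmonic iteration for the geometric mean.

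*Lemma 2:* Suppose that $M(x^0)\succeq0$ for some $x^0>0$. If $x,y\ge0$ satisfy $M(x)\succeq0$ and $M(y)\succeq0$, then

$$M(x+y)\succeq M(x)+M(y).$$

*Proof:* The nonnegative diagonal matrices $E$ with $HE+EH^T\succeq0$ form a closed convex cone $\mathcal K$. For invertible $E$, membership is equivalent to $E^{-1}H+H^TE^{-1}\succeq0$, which is linear in $E^{-1}$. Hence $\mathcal K$ contains both the arithmetic and the harmonic mean of any two invertible members $E,E'$.

Repeatedly replace the pair by these two means. This preserves their product and at least halves each entry of their difference in absolute value. Both sequences therefore converge to $(EE')^{1/2}$, which lies in $\mathcal K$. For singular members, add $\theta E(x^0)$ to both and let $\theta\downarrow0$. The claim now follows from

$$E(x+y)=E(x)+E(y)+2\big(E(x)E(y)\big)^{1/2}.\qquad■$$

*Theorem 1:* Let $\mathcal P=\operatorname{conv}\{v_a\}+\operatorname{cone}\{w_b\}\subseteq\mathbb R_+^n$ be a polyhedron with nonempty interior. Then $F$ is monotone on $\mathcal P$ if and only if

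$$M(\sigma+Hv_a)\succeq0\quad\forall a,\qquad M(Hw_b)\succeq0\quad\forall b.$$

If, in addition, all $M(\sigma+Hv_a)\succ0$, then $F$ is strictly monotone on $\mathcal P$. In particular, $F$ is monotone on $\mathbb R_+^n$ if and only if

$$M(\sigma)\succeq0,\qquad M(He_k)\succeq0,\quad k=1,\dots,n. \tag{9}$$

*Proof:* Monotonicity is equivalent to $M(x(p))\succeq0$ throughout $\mathcal P$. This gives the conditions at the $v_a$. Those at the $w_b$ follow because $t^{-2}M(x(v_a+tw_b))\to M(Hw_b)$ as $t\to\infty$.

Conversely, every $p\in\mathcal P$ satisfies

$$x(p)=\sum_a\lambda_a(\sigma+Hv_a)+\sum_b\mu_bHw_b$$

with $\lambda,\mu\ge0$ and $\sum_a\lambda_a=1$. Repeated use of Lemma 2 yields $M(x(p))\succeq\sum_a\lambda_a^2M(\sigma+Hv_a)$, which proves both remaining claims. ■

Without ICI, the test (9) consists of $U+1$ matrices of order $U$ per carrier. It then comes close to characterizing uniqueness itself.

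*Proposition 3:* Assume that there is no ICI. If every carrier passes (9) with $M(\sigma)\succ0$, then the network is universally unique. If two carriers fail (9), then it is not.

*Proof:* The first claim follows from Theorem 1 and Proposition 2. For the second, choose on each failing carrier an allocation and a direction in which the Jacobian form is negative. Since $J$ is block diagonal, its form is negative definite on the plane spanned by the two directions. This plane contains a nonzero $d$ with $F(p)^Td=0$, and Lemma 1 applies. ■

### B. Star Forests

From now on there is no ICI, and the $r_i$ are equal within each carrier. The latter holds when the lines have the same symbol rate, SNR gap and self-interference coefficient. When treating a single carrier we drop the index $c$ and set $r_i=1$.

For $x>0$, let $S_{ij}=H_{ij}x_j/x_i$ for $i\ne j$, and $S_{ii}=0$. The substitution $d_i=x_iz_i$ gives

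$$d^TJd=\Phi_S(z):=\|z\|^2+z^TSz,\qquad F^Td=-\mathbf 1^Tz. \tag{10}$$

Monotonicity thus concerns $\Phi_S$ on all vectors, while Lemma 1 concerns vectors with zero sum.

The matrix $S$ need not be small under weak crosstalk. Indeed, $S_{la}\approx1$ whenever the power received on line $l$ is mostly crosstalk from line $a$. This leads to the following matrices.

A *star forest* is a 0/1 matrix $A$ with $A^2=0$ and at most one 1 per row. If $A_{la}=1$, we call $l$ a *leaf* and $a$ its *hub*. A hub and its leaves form a *star*. The remaining indices are *isolated*, and each counts as a star without leaves. Let star $t$ have $k_t$ leaves, and let $s_t$ be the sum of $z$ over the whole star. Expanding the squares verifies

$$\Phi_A(z)=\sum_t\Big[\sum_{l\text{ leaf of }t}\Big(z_l-\frac{s_t}2\Big)^2+\Big(1-\frac{k_t}4\Big)s_t^2\Big]. \tag{11}$$

*Lemma 3:* Let $A\in\mathbb R_+^{U\times U}$ have row sums at most one and satisfy $A^2=0$. Assume that $U\le9$, or that $U=10$ and no column has more than five nonzero entries. Then $\Phi_A(z)\ge0$ whenever $\mathbf 1^Tz=0$. If equality holds for such a $z\ne0$, then $A$ is a star forest and, up to scaling, $z$ takes the values in one row of the following table.

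| Case | $U$ | First star | Remaining indices |
|---|---|---|---|
| i | 9 | hub $4$, six leaves $-1$ | two isolated, each $1$ |
| ii | 10 | hub $3$, five leaves $-1$ | four isolated, each $1/2$ |
| iii | 10 | hub $3$, five leaves $-1$ | hub $-1$, three leaves $1$ |
| iv | 10 | hub $2$, four leaves $-1$ | hub $-2$, four leaves $1$ |

*Proof:* First let $A$ be a star forest, and let $k=k_1$ be the largest number of leaves. We have $\sum_ts_t=0$. If all $s_t$ vanish, then (11) is positive unless $z=0$.

If $k\le4$, every term in (11) is nonnegative. Equality with $z\neq0$ requires two stars with four leaves, which gives case iv.

If $k\ge5$, then $R=U-k-1\le4$ indices remain. For $R=0$ we have $s_1=0$. Otherwise every other star has $k_t\le3$, and therefore $1-k_t/4\ge1/(k_t+1)$, with equality only for $k_t\in\{0,3\}$. The Cauchy–Schwarz inequality gives

$$\Phi_A(z)\ge\Big(1-\frac k4\Big)s_1^2+\sum_{t\ge2}\frac{s_t^2}{k_t+1}\ge\Big(1-\frac k4+\frac1R\Big)s_1^2 .$$

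The last coefficient is nonnegative exactly when $(k-4)R\le4$. For $U\le9$ this follows from $(k-4)(8-k)=4-(k-6)^2$. For $U=10$ we have $(k,R)=(5,4)$.

Equality with $z\ne0$ forces $s_1\ne0$ and $(k,R)\in\{(6,2),(5,4)\}$. It also forces $s_t=-s_1(k_t+1)/R$ and $k_t\in\{0,3\}$ for $t\ge2$, and $z_l=s_t/2$ on all leaves. These are cases i–iii.

For general $A$, let each row $i$ independently select column $j$ with probability $A_{ij}$, and no column with the remaining probability. This writes $A$ as a convex combination of star forests supported on the nonzero entries of $A$. The inequality follows, and equality must hold for each of these forests.

In cases i, ii and iv, the vector $z$ determines the forest. In case iii, two different forests would make one index a hub in the first and a leaf in the second, contradicting $A^2=0$. So only one forest occurs. ■

### C. Classification under Weak Crosstalk

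Let $H_c=I+\varepsilon X_c$, where the nonnegative matrices $X_c$ have zero diagonal and the same set of positive entries. Line $j$ *disturbs* line $i$ if $(X_c)_{ij}>0$. This crosstalk graph is *transitive* if, for distinct $i,j,k$, line $k$ disturbs $i$ whenever $k$ disturbs $j$ and $j$ disturbs $i$. Let $\delta$ be the largest number of lines disturbed by one line.

*Theorem 2:* Assume no ICI and equal $r_i$ within each carrier, and fix the $X_c$ and $\sigma>0$. There is an $\varepsilon_0>0$ such that the following hold for all $0<\varepsilon<\varepsilon_0$.

a) For $C\ge2$, the network is universally unique if and only if the graph is transitive and $\delta\le4$.

b) The network is universally unique under masks if and only if the graph is transitive and

$$\delta\le4,\quad\text{or}\quad U\le9,\quad\text{or}\quad(U,\delta)=(10,5). \tag{12}$$

If every line disturbs every other, these conditions are $U\le5$ and $U\le9$, respectively.

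*Proof:* There are finitely many carriers, so it suffices to find $\varepsilon_0$ for each.

*Step 1: Transitivity is necessary.* Suppose that $X_{ij}X_{jk}>0=X_{ik}$ for distinct $i,j,k$. At $p=Te_k$ with $T\to\infty$, we have $x_j\to\infty$ and $x_i=\sigma_i$. Hence $\Phi_S(e_i-e_j)=2-S_{ij}-S_{ji}<0$ for large $T$. By Lemma 1, both kinds of universal uniqueness fail. We assume transitivity from here on.

*Step 2: Proof of a).* Clearly $M(\sigma)\succ0$ for small $\varepsilon$. Let $x=He_k$, and let $V$ be the set of lines disturbed by $k$. By transitivity, $M(x)$ vanishes outside the principal submatrix on $\{k\}\cup V$. There it is congruent to twice the form

$$\Phi_A(z)+\varepsilon\sum_{i,j\in V}\frac{X_{ij}X_{jk}}{X_{ik}}z_iz_j+\varepsilon^2z_k\sum_{i\in V}X_{ki}X_{ik}z_i, \tag{13}$$

where $A$ is the star with hub $k$ and leaves $V$. By (11), for small $\varepsilon$ this form is positive definite if $|V|\le3$ and indefinite if $|V|\ge5$.

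If $|V|=4$, then $\Phi_A$ is positive semidefinite with kernel spanned by $(2,-1,-1,-1,-1)$. There are two possibilities.

- Some line in $V$ disturbs another line in $V$. The first sum in (13) is then positive on the kernel. The smallest eigenvalue is therefore $\kappa\varepsilon+O(\varepsilon^2)$ with $\kappa>0$.
- No line in $V$ disturbs another line in $V$. By transitivity none disturbs $k$ either, so both sums vanish.

Thus every carrier passes (9) if $\delta\le4$, and every carrier fails if $\delta\ge5$. Proposition 3 proves a). It also proves the sufficiency of $\delta\le4$ in b).

*Step 3: Condition (12) is necessary.* If (12) fails, then either $\delta\ge6$ and $U\ge10$, or $\delta=5$ and $U\ge11$. Set $(k,R)=(6,3)$ or $(5,5)$, respectively. Choose a line $a$, a set of $k$ lines $l$ disturbed by $a$, and $R$ further lines $m$.

Put $p_a=\varepsilon^{-2}$, $p_m=\varepsilon^{-3/2}$, and all other powers zero. As $\varepsilon\to0$,

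$$x_a\sim\varepsilon^{-2},\qquad x_m\sim\varepsilon^{-3/2},\qquad x_l\sim X_{la}\varepsilon^{-1}.$$

Among the chosen lines, $S_{la}\to1$ and all other entries of $S$ tend to zero. Take $z_a=k-2$, $z_l=-1$, $z_m=2/R$, and $z=0$ elsewhere. Then $\mathbf 1^Tz=0$ and $\Phi_S(z)\to4-k+4/R<0$, so Lemma 1 applies.

*Step 4: Passing to a limit.* It remains to prove sufficiency for $U\le9$ and for $(U,\delta)=(10,5)$. Suppose that it fails. By Lemma 1 there is a sequence $\varepsilon\to0$, with allocations $p\ge0$ and unit vectors $z\perp\mathbf 1$, along which $\Phi_S(z)\le0$.

Write $N=\varepsilon X$ and $\rho=S\mathbf 1$. For small $\varepsilon$ we have $N\sigma<\sigma$, so $Nx=N\sigma+Np+N^2p<x+N^2x$. Dividing row $i$ by $x_i$ gives

$$\rho_i<1+\sum_jS_{ij}\rho_j. \tag{14}$$

By transitivity there is a constant $K$, depending only on $X$, such that

$$S_{ij}S_{jk}\le K\varepsilon S_{ik}\quad(i\ne k),\qquad S_{ij}S_{ji}\le K\varepsilon^2. \tag{15}$$

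Inserting (15) into (14) yields $\rho_i\le1+O(\varepsilon)$. Along a subsequence, therefore, $S\to A$ and $z\to\zeta$.

The matrix $A$ has row sums at most one, satisfies $A^2=0$ by (15), and vanishes wherever $X$ does. Also $\Phi_A(\zeta)\le0$. By Lemma 3, $A$ is a star forest and $\zeta$ is a multiple of one of the four tabulated vectors.

*Step 5: Excluding the equality cases.* Let $\Delta=S-A$ and $\eta=\sum_{i,j}|\Delta_{ij}|$, so that $\eta\to0$. We have $\eta>0$, because $S=A$ would violate (14) at a leaf. We show that $\zeta^T\Delta\zeta$ is at least a positive constant times $\eta$.

Two kinds of entries are $o(\eta)$, by (15) and because $S_{la}\to1$ for a leaf $l$ with hub $a$.

- For a hub $a$ and $j\ne a$, choose a leaf $l\ne j$ of $a$. Then $S_{la}S_{aj}\le K\varepsilon\Delta_{lj}$, so $S_{aj}=o(\eta)$. In particular $\rho_a=o(\eta)$.
- For a leaf $l$ with hub $a$, and $i$ outside their star, $S_{il}S_{la}\le K\varepsilon\Delta_{ia}$. So $S_{il}=o(\eta)$.

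Let $\mathcal N$ be the set of non-leaves. For a leaf $l$ with hub $a$, set $\gamma_l=1-\sum_{j\in\mathcal N}S_{lj}$. Rearranging (14) gives

$$\gamma_l>\sum_{j\notin\mathcal N}S_{lj}(1-\rho_j)-\sum_{j\in\mathcal N}S_{lj}\rho_j .$$

The right-hand side is $o(\eta)$. For $j=a$ this follows from $\rho_a=o(\eta)$. For $j\ne a$ we have $S_{lj}\le\eta$, while $\rho_j\to1$ on leaves and $\rho_j\to0$ on $\mathcal N$. Hence $\gamma_l\ge|\gamma_l|-o(\eta)$.

Since $\Delta_{la}=-\gamma_l-\sum_{j\in\mathcal N\setminus\{a\}}S_{lj}$, row $l$ contributes to $\zeta^T\Delta\zeta$ the amount

$$-\zeta_l\zeta_a\gamma_l+\sum_{j\in\mathcal N\setminus\{a\}}\zeta_l(\zeta_j-\zeta_a)S_{lj}+\sum_{l'\text{ leaf of }a}\zeta_l^2S_{ll'}+o(\eta).$$

An isolated row $m$ contributes $\sum_{j\in\mathcal N}\zeta_m\zeta_jS_{mj}+o(\eta)$, and a hub row contributes $o(\eta)$.

In all four cases of the table, the coefficients $-\zeta_l\zeta_a$, $\zeta_l(\zeta_j-\zeta_a)$, $\zeta_l^2$ and $\zeta_m\zeta_j$ are strictly positive. Moreover, the numbers $|\gamma_l|$ and the entries of $S$ in these sums add up to at least $\eta/2-o(\eta)$. Hence $\zeta^T\Delta\zeta\ge\kappa\eta$ eventually, for some $\kappa>0$.

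Finally, $\Phi_A(z)\ge0$ by Lemma 3, and $z\to\zeta$. Therefore

$$\Phi_S(z)=\Phi_A(z)+z^T\Delta z\ge\kappa\eta-o(\eta)>0,$$

a contradiction. ■

*Remark 1:* In slightly larger binders, the precoders causing non-uniqueness can be arbitrarily close to the identity. Suppose that all lines disturb each other, with $U\ge8$ in a) or $U\ge12$ in b). Applying Theorem 2 to lines $3,\dots,U$ gives a pair (7) which vanishes on lines 1 and 2. For any $\theta>0$, the proof of Proposition 2 then works with $B_c=I+\theta(e_1g_c^T+e_2g_c'^T)$ and limits $\theta g^Tp$ and $\theta g'^Tp'$. In b), these limits are the masks of one carrier.

### D. Uniform Binders

When all crosstalk gains are equal, no smallness assumption is needed.

*Theorem 3:* Assume no ICI, let $H_c=(1-h)I+h\mathbf 1\mathbf 1^T$ with $0<h<1$, and let the $r_i$ and the $\sigma_i$ be equal within each carrier.

a) For $C\ge2$, the network is universally unique if and only if

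$$h^3+h^2+3h\ \ge\ \frac{U-5}{U-1}. \tag{16}$$

b) For $U\le9$, the network is universally unique under masks for every such $h$.

*Proof:* With $g_i=1/x_i$, the form (10) is

$$\Phi_S(z)=(1-h)\|z\|^2+h\,(g^Tz)(x^Tz).$$

Its smallest eigenvalue is $1-h+\frac h2\big(U-\|g\|\,\|x\|\big)$. If $j$ entries of $x$ equal $t$ and the others equal one, then $\|g\|^2\|x\|^2=U^2+j(U-j)(t-1/t)^2$. For such $x$, the condition $M(x)\succeq0$ becomes

$$h^2j(U-j)(t-1/t)^2\le4(1-h)\big(1+(U-1)h\big). \tag{17}$$

The noise vector corresponds to $t=1$ and satisfies (17) strictly. A column of $H$ corresponds to $j=1$ and $t=1/h$. After division by $1-h$, (17) then rearranges to (16). Proposition 3 proves a).

For b), let $z\neq0$ with $\mathbf 1^Tz=0$. Write $x_i=\mu+(1-h)p_i$, where $\mu=\sigma_i+h\mathbf 1^Tp$, and set $v_i=1-\mu/x_i\in[0,1)$. Then

$$\Phi_S(z)=(1-h)\Big[\|z\|^2-\frac{h\,p^Tz}{\mu}\,v^Tz\Big].$$

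This is positive unless $p^Tz$ and $v^Tz$ are nonzero and of equal sign. Replacing $z$ by $-z$, we may assume that both are positive. Then

$$\frac{h\,p^Tz}{\mu}<\max_iz_i,\qquad v^Tz\le\sum_{z_i>0}z_i=\sum_{z_i<0}|z_i|.$$

The bracket thus exceeds $\Phi_A(z)$, where $A$ is the star whose hub is a largest entry of $z$ and whose leaves are the negative entries. Lemma 3 gives $\Phi_A(z)\ge0$, and Lemma 1 completes the proof. ■

*Remark 2:* For $U\le5$, condition (16) always holds. For $U\ge6$ it requires $h\ge h_U$, where $h_6\approx0.065$, $h_{24}\approx0.249$, and $h_U$ increases to about $0.296$. Thus every $h\in[0.3,1)$ gives universal uniqueness for any number of lines. For $U\ge9$, conditions (4) and (16) exclude each other, because $h<1/(U-1)$ implies

$$h^3+h^2+3h<\frac4{U-1}\le\frac{U-5}{U-1}.$$

## V. Numerical Examples

We take a uniform binder with $U=24$, $h=10^{-3}$, $\sigma_i=r_i=1$ and no self-interference. The number of lines and the order of magnitude of $h$ follow the imperfect Vectoring scenario in [1, Sec. V-B]. The left-hand side of (4) is $0.023$.

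### A. Two Solutions under Weak Crosstalk

Consider two carriers and the per-carrier allocations

$$a=(10^4,10,\dots,10),\qquad b=(4\cdot10^4,0,\dots,0).$$

They give $x(a)=(10001.23,\,21.22,\dots,21.22)$ and $x(b)=(40001,\,41,\dots,41)$. For $p=(a,b)$ and $p'=(b,a)$, both $g^T(p'-p)$ and $g'^T(p-p')$ equal

$$30000\Big(\frac1{10001.23}-\frac1{40001}\Big)-230\Big(\frac1{21.22}-\frac1{41}\Big)\approx-2.98 .$$

So (7) holds. With the precoders and limits of Proposition 2, both $p$ and $p'$ are solutions and fixed points of (5). The virtual network of [1] consists here of two uncoupled copies of the real one. This example therefore contradicts [1, Prop. 4 and Thm. 1]. It does not imply multiple solutions for the particular precoders simulated there.

### B. The Exact Range of Monotonicity

Suppose that all feasible powers lie in $[0,P]$. At a vertex of this cube with $j$ active lines on a carrier, (17) applies with

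$$t=1+\frac{(1-h)P}{1+jhP}.$$

The first inequality to fail as $P$ grows is the one for $j=1$, at $P\approx727$. By Theorem 1, this value (28.6 dB) is the exact limit of monotonicity on the cube. Below it, (5) converges to a unique solution for every $\mathcal Q$ contained in the cube.

In comparison, bounding every ratio $x_j/x_i$ by $1+1.023P$ certifies monotonicity only up to $P\approx41.5$ (16.2 dB). The matrix condition of [9, Prop. 1] holds up to $P\approx5.5$ (7.4 dB).

## VI. Conclusions

Monotonicity of the spectrum balancing VI on a polyhedron is decided exactly at its vertices and extreme rays, for arbitrary interference. For weak co-channel crosstalk among lines with equal parameters, uniqueness for all precoders and power limits is a property of the crosstalk graph. A fully coupled binder has this property up to five lines when ATP limits couple its carriers, and up to nine lines under masks alone. In these cases the autonomous algorithm of [1] converges from every feasible start. A larger uniform multi-carrier binder has the property only if its crosstalk is sufficiently strong. The negative results are worst-case statements over precoders and limits, and a given deployment may still be certified by Theorem 1.

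## References

[1] M. Wolkerstorfer and C. F. Mecklenbräuker, "Variational inequality approach to spectrum balancing in Vectoring xDSL networks," in *IEEE ICC*, 2017.

[2] W. Yu, G. Ginis, and J. Cioffi, "Distributed multiuser power control for digital subscriber lines," *IEEE J. Sel. Areas Commun.*, vol. 20, no. 5, pp. 1105–1115, 2002.

[3] Z. Luo and J.-S. Pang, "Analysis of iterative waterfilling algorithm for multiuser power control in digital subscriber lines," *Eurasip J. Appl. Signal Process.*, 2006.

[4] G. Scutari, D. Palomar, and S. Barbarossa, "Optimal linear precoding strategies for wideband noncooperative systems based on game theory – Part II: Algorithms," *IEEE Trans. Signal Process.*, vol. 56, no. 3, pp. 1250–1267, 2008.

[5] E. Altman, K. Avrachenkov, and A. Garnaev, "Closed form solutions for symmetric water filling games," arXiv:0707.3936, 2007.

[6] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave N-person games," *Econometrica*, vol. 33, no. 3, pp. 520–534, 1965.

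[7] J.-S. Pang, G. Scutari, D. Palomar, and F. Facchinei, "Design of cognitive radio systems under temperature-interference constraints: A variational inequality approach," *IEEE Trans. Signal Process.*, vol. 58, no. 6, pp. 3251–3271, 2010.

[8] G. Scutari, F. Facchinei, J.-S. Pang, and D. Palomar, "Real and complex monotone communication games," arXiv:1212.6235.

[9] J. Wang, W. Guan, Y. Huang, R. Schober, and X. You, "Distributed optimization of hierarchical small cell networks: A GNEP framework," arXiv:1612.06271.

[10] A. Mas-Colell, M. Whinston, and J. Green, *Microeconomic Theory*. Oxford University Press, 1995.

[11] S. Karamardian, S. Schaible, and J.-P. Crouzeix, "Characterizations of generalized monotone maps," *J. Optim. Theory Appl.*, vol. 76, pp. 399–413, 1993.

[12] N. Cohen and I. Lewkowicz, "Convex invertible cones and the Lyapunov equation," *Linear Algebra Appl.*, vol. 250, pp. 105–131, 1997.
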